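# Mutual Information of Gaussian Population Codes at All Readout Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independent Gaussian neurons that code a uniformly distributed stimulus with exponentially many values. The mean Chernoff distance between stimuli is constrained, but the number of neurons is not. The mutual information about each feature of the stimulus saturates at an exponential rate that depends on the size of the readout. For two features we determine exactly which rates are attainable, at all readout sizes simultaneously: every code is dominated by one hierarchical code with at most two modules. This gives the error exponent region of the two-user infinite-bandwidth Gaussian broadcast channel at all rates. For any fixed number of nested features, hierarchical codes are optimal to within a factor of two in Chernoff distance. They are exactly optimal when each feature has one readout, which is too small to resolve the next feature. For three features the two-feature formula fails in general.

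---

A neuronal population usually represents several features of a stimulus at once. It is also read by several circuits, which sample different numbers of cells or integrate for different times. For a stimulus with a fixed number of values, Kang and Sompolinsky [1] found that the mutual information (MI) saturates exponentially with the size of the population, at a rate given by the smallest Chernoff distance between response probabilities (see also [2]). They proposed this distance as a measure of the quality of a code. This raises the question of what a given Chernoff distance can achieve when the stimuli are many, the features compete, and one code must serve readouts of different sizes.

In information theory this is the problem of the error exponents of a broadcast channel. The capacity region of the Gaussian broadcast channel is classical [3], and so is the exponent of a single user with unlimited bandwidth [4]. For two users there are achievable exponents [5], and Weng, Pradhan and Anastasopoulos [6] gave inner and outer bounds on the Gaussian exponent region. Near capacity, a strong converse and second-order asymptotics are available [7]. Exact results on the unequal protection of several messages are known at capacity, or with feedback [8]. We know of no published determination of the exponent region at all rates for users of unequal strength.

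In this paper we find that region for two features and unlimited bandwidth. The main tool is an inequality that converts a saturation rate at one readout size into a lower bound on the MI at another. Its proof uses filtering identities [9], a two-stage argument in the spirit of the straight-line bound [10], and a convex comparison of diffusions of the kind used by Hajek [11]. We then treat any number of features. We close with an example in which sharing neurons between features beats the hierarchical formula.

We consider $N$ neurons with a vector of tuning curves ${\bf f}(\theta)$. A readout of size $t>0$ observes
$${\bf r}_t=\sqrt t\,{\bf f}(\theta)+{\bf z},\tag{1}$$
where ${\bf z}$ is a standard Gaussian vector. One may regard $t$ as an integration time, or as the fraction of cells sampled when each tuning curve is shared by many cells.

The stimulus has a fixed number of independent uniform components. Component $\theta_j$ takes $M_j$ values, with $\ln M_j=nh_j+o(n)$ and $h_j>0$, where $n\to\infty$. A *code* is a sequence of maps ${\bf f}$ indexed by $n$, with $N$ finite but arbitrary. We may subtract the mean of ${\bf f}$. At $t=1$ the Chernoff distance is $D_C(\theta,\phi)=|{\bf f}(\theta)-{\bf f}(\phi)|^2/8$. A code has *strength* $S$ if
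$$2\langle D_C(\theta,\phi)\rangle=\tfrac12\langle|{\bf f}-\langle{\bf f}\rangle|^2\rangle\le nS+o(n),\tag{2}$$
where $\theta$ and $\phi$ are independent stimuli and $\langle\cdots\rangle$ denotes an average.

A *feature* $F$ is a set of components. Its MI falls short of its entropy by $H(F|{\bf r}_t)$, so its saturation rate is
$$E_F(t)=\liminf_{n\to\infty}-\frac1n\ln H(F|{\bf r}_t).\tag{3}$$
This is nondecreasing in $t$. It is also the exponent of the smallest probability $P_e$ of misidentifying $F$. Indeed $P_e\le H(F|{\bf r}_t)$, and Fano's inequality gives the reverse bound on the exponential scale.

For a single feature of entropy $nh$ the best rate is $\mathcal E(tS,h)$ [4], where
$$\mathcal E(x,h)=\max_{0\le\rho\le1}\Big[\frac{\rho x}{1+\rho}-\rho h\Big]=
\begin{cases}0,&x\le h,\\ (\sqrt x-\sqrt h)^2,&h\le x\le4h,\\ x/2-h,&x\ge4h.\end{cases}\tag{4}$$
As $h\to0$ this tends to $tS/2$, the mean Chernoff distance of the readout divided by $n$.

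We first discuss what hierarchical codes achieve. Write $\theta^j=(\theta_1,\dots,\theta_j)$ for $j\le m$. Module $j$ has one neuron for each value of $\theta^j$. That neuron has mean $\sqrt{2ne_j}$ when its value occurs, and mean zero otherwise. The strength is $\sum_je_j$. We claim that for any $1\ge\rho_j\ge\dots\ge\rho_m\ge0$, the component $\theta_j$ can be decoded, given $\theta^{j-1}$, with exponent at least
$$\sum_{i\ge j}\Big[\frac{\rho_i\,te_i}{1+\rho_i}-\rho_ih_i\Big].\tag{5}$$

The decoder follows the recursion of the generalized random energy model [12]. Put $q_i=1/(1+\rho_i)$ and $x_i=nte_i$. To a neuron of module $i$ with response $r$ assign $\lambda_i=\exp(\sqrt{2x_i}\,r-q_ix_i)$. Define scores by $Z_m=\lambda_m$ and
$$Z_i=\lambda_i\Big[1+M_{i+1}^{-1}\sum_{\rm children}Z_{i+1}^{q_{i+1}}\Big]^{1/q_{i+1}},$$
and choose the $\theta_j$ with the largest score.

An inactive neuron has $\langle\lambda_i^{q_i}\rangle=1$. Since $q_i\le q_{i+1}$, a wrong candidate has $\langle Z_j^{q_j}\rangle\le m$. An active neuron has $\langle\lambda_i^{-(1-q_i)}\rangle=e^{-(1-q_i)x_i}$. Since $(1-q_i)/q_{i+1}\ge\rho_{i+1}$, along the true branch
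$$Z_i^{-(1-q_i)}\le\lambda_i^{-(1-q_i)}M_{i+1}^{\rho_{i+1}}Z_{i+1}^{-(1-q_{i+1})}.$$
The indicator of an error is at most $[\sum_{\rm wrong}Z_j^{q_j}/Z_{j,\rm true}^{q_j}]^{\rho_j}$. By independence and Jensen's inequality, its average is at most $(mM_j)^{\rho_j}\langle Z_{j,\rm true}^{-(1-q_j)}\rangle$. This proves Eq. (5).

Call $k_j=h_j/e_j$ the *threshold* of module $j$. If $k_1\le\dots\le k_m$, the maximizing values of $\rho_i$ are nonincreasing. Successive decoding then gives $\theta^j$ a rate of at least
$$E_j^{\rm hier}(t)=\sum_{i\ge j}\mathcal E(te_i,h_i)\qquad\text{for every }t.\tag{6}$$
We call Eq. (6), with nondecreasing thresholds, a *hierarchical profile*. The components may be reordered, and several may be merged into one module.

We now turn to bounds that hold for every code. Split the components into three groups, $\theta=(w,u,v)$, where $w$ and $v$ may be empty. Let $u$ and $v$ take $M_u=e^{nh+o(n)}$ and $M_v=e^{ng+o(n)}$ values. Fix $t$, a finite $E\le E_u(t)$, and amplitudes $0<a\le\beta\le b=\sqrt t$. Set
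$$E'=E-(b-\beta)^2g/\beta^2 .$$
Let $X={\bf f}(\theta)$, and let $B_s$, $0\le s\le1$, be an independent Brownian motion. Define
$$\begin{aligned}
Y_s&=\beta sX+B_s,& m_s&=\langle X\,|\,w,u,Y_{[0,s]}\rangle,& W_s&=Y_s-\beta\int_0^sm,\\
V_s&=W_s+a\int_0^sm,& \bar m_s&=\langle X\,|\,w,V_{[0,s]}\rangle,& \bar W_s&=V_s-a\int_0^s\bar m .
\end{aligned}\tag{7}$$
The process $V$ is an artificial response that shows $v$ with amplitude $\beta$ and $u$ with amplitude $a$.

By the innovation theorem [9], $W$ is a Brownian motion in the filtration of $(w,u,Y)$, and $\bar W$ is one in that of $(w,V)$. Moreover $m_s=\mu_s(w,u,Y_s)$, where $\mu$ is bounded and Lipschitz in $Y_s$ for each $n$. Given $(w,u)$, the paths $Y$ and $m$ are therefore causal functions of $V$, or of $W$, through
$$dY=dV+(\beta-a)\mu\,ds=dW+\beta\mu\,ds.\tag{8}$$

We write $\xi\lesssim\zeta$ if $\Pr(\xi>\zeta+n\delta)\to0$ for every $\delta>0$, and $\xi\approx\zeta$ if this holds in both directions. All integrands below have mean square $O(n)$, so their stochastic integrals are $\approx0$. Let $y$ be adapted to $(w,u,Y)$, and let $\bar y$ be adapted to $(w,V)$. On any fixed interval,
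$$\begin{aligned}
\beta\int y\cdot(X-m)\,ds&=\int y\cdot(dW-dB)\approx0,\\
a\int\bar y\cdot(m-\bar m)\,ds&=\int\bar y\cdot(d\bar W-dW)\approx0.
\end{aligned}\tag{9}$$
Thus the usual orthogonality relations hold along typical paths, and not only on average.

The central quantities are
$$L(\tau)=\tfrac12\int_0^\tau|X-m|^2ds,\qquad A(\tau)=\tfrac12\int_0^\tau|m-\bar m|^2ds .$$
Let $\pi_\tau$ be the posterior distribution of $u$ given $(w,V_{[0,\tau]})$. Girsanov's formula gives
$$\begin{aligned}
\ln[M_v\Pr(v|w,u,Y_\tau)]&=\beta^2L(\tau)+\beta\int_0^\tau(X-m)\cdot dB,\\
\ln[M_u\pi_\tau(u)]&=a^2A(\tau)+a\int_0^\tau(m-\bar m)\cdot dW .
\end{aligned}\tag{10}$$
In particular $\beta^2L(1)\lesssim ng$, and $L(1)/n$ is uniformly integrable.

**Lemma 1.** *Fix $\tau\in(0,1]$ and $\delta>0$. Let the vector $c$ be a function of $(w,V_{[0,\tau]})$, and put $C(\tau)=\frac12\int_\tau^1|m-c|^2ds$. Then the probability that both*
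$$a^2A(\tau)\le n(h-\delta)\quad\text{and}\quad(b-a)^2A(\tau)+\tfrac t2C(\tau)\le n(E'-\delta)$$
*tends to zero.*

*Proof.* Suppose the probability stays bounded below along a subsequence. Round the two terms of the second inequality up to multiples of $n\delta/4$, and use Eq. (10). Along a further subsequence there are constants $c_1,c_2\ge0$, with $c_1+c_2\le E'-\delta/2$, such that the event
$$\Omega=\{\pi_\tau(u)\le1/n,\ \ (b-a)^2A(\tau)\le nc_1,\ \ \tfrac t2C(\tau)\le nc_2\}$$
has probability at least some $p>0$.

Let $\xi$ consist of $w$, the path $V_{[0,\tau]}$, and the increments of $W$ after time $\tau$. By Eq. (8), the path $m$ and the event $\Omega$ are functions of $(u,\xi)$. The increments are independent of the past, so the law of $u$ given $\xi$ is $\pi_\tau$.

At time $\tau$, draw a replica $u'$ from $\pi_\tau$, using independent randomness that we add to the filtrations. Compute $m'$ and $\Omega'$ from $(u',\xi)$. Given $\xi$, the replicas are independent and identically distributed, so $\Pr(\Omega\cap\Omega')\ge p^2$. Furthermore,
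$$\big\langle1_\Omega1_{\Omega'}(m_s-c)\cdot(m_s'-c)\,\big|\,\xi\big\rangle=\big|\langle1_\Omega(m_s-c)\,|\,\xi\rangle\big|^2\ge0 .$$
Hence $K=\frac t8\int_\tau^1|m-m'|^2ds$ has mean at most $nc_2$ conditionally on $\Omega\cap\Omega'$. Also $\Pr(\Omega,\,u'=u)\le1/n$. By Markov's inequality, the event
$$\Omega^*=\Omega\cap\Omega'\cap\{u\ne u',\ K\le n(c_2+\delta/4)\}$$
has probability bounded below.

Define a response $R$, with $R_0=0$, by
$$dR=\begin{cases}dV+(b-a)\bar m\,ds,&s\le\tau,\\ dW+\frac b2(m+m')\,ds,&s>\tau.\end{cases}$$
Both $R$ and $\Omega^*$ are unchanged when the replicas are exchanged. Any decoder of $u$ from $R_1$ therefore errs with probability at least $1/2$ conditionally on $\Omega^*$.

On the other hand, $dR=dB+(bX-\Delta)\,ds$, where
$$\Delta=(b-\beta)(X-m)+\begin{cases}(b-a)(m-\bar m),&s\le\tau,\\ \frac b2(m-m'),&s>\tau.\end{cases}$$
This drift is adapted, and it is bounded for each $n$. Reweight the measure by $e^{-G}$, where $G=\frac12\int|\Delta|^2ds-\int\Delta\cdot dB$. Then $(\theta,R_1)$ has exactly the law of $(\theta,{\bf r}_t)$.

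Under the original measure, Eq. (9) gives
$$G\approx(b-\beta)^2L(1)+(b-a)^2A(\tau)+K,$$
which is $\lesssim n(E-\delta/4)$ on $\Omega^*$. The true error probability is thus at least a constant times $e^{-n(E-\delta/8)}$ along the subsequence. This contradicts $E\le E_u(t)$. ∎

We apply Lemma 1 just before $u$ becomes decodable from $V$.

**Lemma 2.** *Suppose $E'>(b-a)^2h/a^2$, and fix $\sigma\in(0,1]$. Put*
$$e_*=\frac h{a^2}+\frac2t\Big[E'-\frac{(b-a)^2h}{a^2}\Big],\qquad T=\frac{A(\sigma)+L(\sigma)}\sigma .$$
*Then $a^2A(1)\gtrsim nh$. For every $\delta>0$, with probability tending to one,*
$$a^2A(\sigma)>n(h-\delta)\qquad\text{or}\qquad T\ge L(1)+n(e_*-\delta).\tag{11}$$

*Proof.* The first assertion follows from Lemma 1 at $\tau=1$.

For the second, take $c=\sigma^{-1}\int_0^\sigma\bar m\,ds$. Jensen's inequality and Eq. (9) give $\frac12|X-c|^2\lesssim T$. For a fixed interval $I\subset[\sigma,1]$, Eq. (9) then gives
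$$\tfrac12\int_I|m-\bar m|^2\lesssim\tfrac12\int_I|m-c|^2\lesssim|I|\,T-\tfrac12\int_I|X-m|^2.\tag{12}$$
Summing over $[\sigma,\tau]$ and $[\tau,1]$, we obtain for fixed $\tau\ge\sigma$
$$A(\tau)+C(\tau)+L(1)\lesssim T.\tag{13}$$

Consider the event on which both alternatives in Eq. (11) fail, and discard sets of vanishing probability. On this event $T\lesssim n(g/\beta^2+e_*)$. Let $0<\delta'<\delta$. By Eq. (12), we can fix a finite grid on $[\sigma,1]$ so fine that $a^2A$ increases by at most $n\delta'$ between neighboring points.

Let $\tau$ be the last grid point with $a^2A(\tau)\le n(h-\delta')$. It exists because $\sigma$ qualifies, and $\tau<1$ by the first assertion. Thus $a^2A(\tau)\ge n(h-2\delta')$. Lemma 1, applied at each grid point, gives
$$\tfrac t2C(\tau)\ge n\big[E'-\delta'-(b-a)^2h/a^2\big].$$
Hence $A(\tau)+C(\tau)\ge n(e_*-2\delta'/a^2-2\delta'/t)$. For small $\delta'$, Eq. (13) now yields the second alternative in Eq. (11), a contradiction. ∎

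To express this in terms of the MI, define
$$\mathcal I(\gamma|w)=\liminf_{n\to\infty}\frac{I(\theta;{\bf r}_\gamma|w)}{n\gamma}.$$
The MI is concave and nondecreasing in $\gamma$, and its slope at zero is at most $\frac12\langle|X|^2\rangle$ [13]. Thus $\mathcal I$ is nonincreasing, $\gamma\mathcal I$ is nondecreasing, and $\mathcal I\le S$.

**Lemma 3.** *Let $b=\sqrt t$ and $b/2\le\beta\le b$. Let $e>0$ satisfy $k=h/e\le\beta^2$. If*
$$E_u(t)>\mathcal E(te,h)+(b-\beta)^2g/\beta^2,$$
*then*
$$\mathcal I(k|w)\ge\mathcal I(\beta^2|w,u)+e.\tag{14}$$

*Proof.* Choose $E$ so that $E'>\mathcal E(te,h)$. Take $a=\max(\sqrt k,b/2)$ and $\sigma=k/a^2$.

- If $a=\sqrt k$, then $(b-a)^2h/a^2=\mathcal E(te,h)$ and $e_*>h/a^2=e$.
- If $a=b/2$, then $(b-a)^2h/a^2=h\le\mathcal E(te,h)$ and $e_*=2(E'+h)/t>e$.

So Lemma 2 applies, with $e_*>e$.

Put $c'=\sigma^{-1}\int_0^\sigma m\,ds$. By Eq. (9) and Jensen's inequality,
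$$L(1)-L(\sigma)\lesssim\tfrac12(1-\sigma)|X-c'|^2\le(1-\sigma)L(\sigma)/\sigma .$$
Hence $L(1)\lesssim L(\sigma)/\sigma$. Since $h/(a^2\sigma)=e$, either alternative in Eq. (11) now gives $T\gtrsim L(1)+ne$. Using $T\ge0$, uniform integrability and Eq. (10),
$$\langle T\rangle\ge I(\theta;{\bf r}_{\beta^2}|w,u)/\beta^2+ne-o(n).$$

It remains to show that $k\langle T\rangle\le I(\theta;{\bf r}_k|w)$. For each $w$, the function
$$\varphi(y)=\ln\big\langle\exp(aX\cdot y-k|X|^2/2)\,\big|\,w\big\rangle$$
is convex. It is the log-likelihood ratio of $a\sigma X+B_\sigma$, which is equivalent to ${\bf r}_k$, against $B_\sigma$. Therefore
$$\langle\varphi(a\sigma X+B_\sigma)\rangle=\tfrac k2\langle|X|^2\rangle-I(\theta;{\bf r}_k|w).\tag{15}$$
By Gibbs' inequality, $\langle\varphi(V_\sigma)\rangle$ is at most the relative entropy of $V_{[0,\sigma]}$, given $w$, with respect to Wiener measure. Thus
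$$\langle\varphi(V_\sigma)\rangle\le\tfrac{a^2}2\int_0^\sigma\langle|\bar m|^2\rangle ds=\tfrac k2\langle|X|^2\rangle-k\langle T\rangle.\tag{16}$$

Let $\varphi_s$ be $\varphi$ smoothed by a Gaussian of variance $\sigma-s$. It is again convex. The process $Q_s=V_s+a(\sigma-s)X$ obeys $dQ=dB+(\beta-a)(X-m)\,ds$. Itô's formula gives
$$\langle\varphi(V_\sigma)\rangle-\langle\varphi(a\sigma X+B_\sigma)\rangle=(\beta-a)\int_0^\sigma\big\langle\nabla\varphi_s(Q_s)\cdot(X-m_s)\big\rangle ds .$$
We may subtract $\nabla\varphi_s(V_s+a(\sigma-s)m_s)$ from the gradient, since it is a function of $(w,u,Y_{[0,s]})$. The integrand is then nonnegative, because the gradient of a convex function is monotone. Comparing Eqs. (15) and (16) completes the proof. ∎

We can now solve the case of two features. Let $\theta=(\theta_0,\theta_1,\theta_2)$, with features $F_1=(\theta_0,\theta_1)$ and $F_2=(\theta_0,\theta_2)$, and put $H=h_0+h_1+h_2$. One of the components $\theta_0,\theta_1$ may be absent, with $h_0=0$ or $h_1=0$. This covers independent features and nested ones. Write $E_1,E_2$ for the two saturation rates.

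**Theorem 1.** *For every code of strength $S$ there is a hierarchical profile of strength $S$, with at most two modules, that bounds $E_1(t)$ and $E_2(t)$ for all $t>0$ simultaneously. Explicitly, one of the following holds.*

*(i) For some $e_2\in[0,Sh_2/H]$ and all $t$,*
$$\begin{aligned}
E_1(t)&\le\mathcal E\big(t(S-e_2),H-h_2\big)+\mathcal E(te_2,h_2),\\
E_2(t)&\le\mathcal E(te_2,h_2).
\end{aligned}\tag{17}$$

*(ii) The same holds with the indices 1 and 2 exchanged.*

*(iii) Both rates are at most $\mathcal E(tS,H)$ for all $t$.*

*Conversely, for each such profile a single code of strength $S$ has at least these rates at every $t$.*

*Proof.* The last assertion is Eq. (6). For the first, define
$$e_2^*=\inf\{e>0:\ E_2(t)\le\mathcal E(te,h_2)\text{ for all }t\}.$$
If $0<e<e_2^*$, some $t$ has $E_2(t)>\mathcal E(te,h_2)$. Replacing $e$ by $e'=\max(e,h_2/t)$ leaves the right side unchanged. Lemma 3, with $w=F_1$, $u=\theta_2$, empty $v$ and $\beta=b$, gives $\mathcal I(h_2/e'|F_1)\ge e'$. By the monotonicity of $\mathcal I$ and $\gamma\mathcal I$, on letting $e\uparrow e_2^*$,
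$$\mathcal I(\gamma|F_1)\ge\min(e_2^*,h_2/\gamma)\qquad\text{for all }\gamma.\tag{18}$$
This is trivial if $e_2^*=0$.

Set $e_2=\min(e_2^*,Sh_2/H)$ and $h=H-h_2$. The thresholds $k_1=h/(S-e_2)$ and $k_2=h_2/e_2$ satisfy $k_1\le k_2$. We claim that the first line of Eq. (17) holds.

Fix $t$, let $\beta$ be the point of $[b/2,b]$ nearest to $\sqrt{k_2}$, and put $\ell=\min(e_2,h_2/\beta^2)$. The claimed bound equals
$$\mathcal E\big(t(S-\ell),h\big)+(b-\beta)^2h_2/\beta^2.\tag{19}$$
Indeed, if $k_2\ge t/4$, then $\ell=e_2$ and the terms agree one by one. If $k_2<t/4$, both expressions equal $tS/2-H$.

Suppose $E_1(t)$ exceeds Eq. (19). It still does when $S-\ell$ is replaced by some $e$ slightly larger than $\max(S-\ell,h/t)$. Then $h/e\le\min(k_1,t)\le\beta^2$. Lemma 3, with empty $w$, $u=F_1$ and $v=\theta_2$, together with Eq. (18), gives
$$S\ge\mathcal I(h/e)\ge\ell+e>S.$$
This contradiction proves the claim.

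If $e_2^*\le Sh_2/H$, the second line of Eq. (17) holds by the definition of $e_2^*$, and we have (i). Otherwise $k_1=k_2$, and the claim reads $E_1(t)\le\mathcal E(tS,H)$.

The same argument with the features exchanged gives either (ii) or $E_2(t)\le\mathcal E(tS,H)$. If $\theta_1$ is absent, this last bound follows directly from Lemma 3 with $u=\theta$. Thus (iii) holds whenever (i) and (ii) do not. ∎

Finitely many waveforms span a finite-dimensional space, so Eq. (1) also describes the Gaussian broadcast channel of unlimited bandwidth. Take users with gains $t_1$ and $t_2$, a common message $\theta_0$, and private messages $\theta_1,\theta_2$. By Theorem 1, a pair of error exponents is achievable if and only if it lies below one of the profiles (i)–(iii), evaluated at $t_1$ and $t_2$. There is no restriction on the gains or on the size of the rates.

We next consider any fixed number $m$ of nested features $\theta^1,\dots,\theta^m$, and write $E_j(t)$ for the rate of $\theta^j$. Suppose that a readout of size $t_j$ requires $E_j(t_j)\ge R_j>0$. Let $e_j$ solve $\mathcal E(t_je_j,h_j)=R_j$, and let $k_j=h_j/e_j$, so that $k_j<t_j$.

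**Theorem 2.** *If $t_j\le k_{j+1}$ for all $j<m$, the least strength of a code that meets these requirements is $\sum_je_j$.*

*Proof.* Equation (6) gives sufficiency. For necessity, apply Lemma 3 with $w=\theta^{j-1}$, $u=\theta_j$, $\beta=b=\sqrt{t_j}$ and $e\uparrow e_j$. Since $\mathcal I$ is nonincreasing,
$$\mathcal I(k_j|\theta^{j-1})\ge\mathcal I(t_j|\theta^j)+e_j\ge\mathcal I(k_{j+1}|\theta^j)+e_j,$$
where the information terms on the right vanish for $j=m$. Summing gives $S\ge\sum_je_j$. ∎

Without any condition on the readouts, hierarchical codes lose at most a constant factor, which does not depend on $m$.

**Theorem 3.** *For every code of strength $S$ with nested features $\theta^1,\dots,\theta^m$, there is a hierarchical code of strength $2S$ whose rate for $\theta^j$ is at least $2E_j(t)$, for all $j$ and all $t$.*

*Proof.* Starting from $\Lambda_m=0$ and $S_{m+1}=0$, define downward in $j$
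$$\begin{aligned}
S_j&=\sup_{t:\,E_j(t)>0}\frac{2E_j(t)+h_j+\Lambda_j(t)}t,\\
\Lambda_{j-1}(\gamma)&=\min\{\gamma S_j,\ h_j+\Lambda_j(\gamma)\}.
\end{aligned}\tag{20}$$
An empty supremum is zero. Let $\iota_j(\gamma)=\ln[P({\bf r}_\gamma|\theta)/P({\bf r}_\gamma|\theta^j)]$. We show by downward induction that $\iota_j(\gamma)\gtrsim n\Lambda_j(\gamma)$ for every $\gamma$. This is trivial for $j=m$, and by Eq. (10) we always have $\iota_j\gtrsim0$.

Fix $t$ with $E_j(t)>0$. Use Lemma 2 with $w=\theta^{j-1}$, $u=\theta_j$ and $a=\beta=b$. Then $V=Y$ and $e_*=(h_j+2E)/t$.

If $\gamma\le t$, take $\sigma=\gamma/t$. Equation (10) gives $\iota_j(\gamma)\approx tL(\sigma)$, $\iota_j(t)\approx tL(1)$ and $\iota_{j-1}(\gamma)\approx\gamma T$. The two alternatives in Eq. (11) therefore yield
$$\iota_{j-1}(\gamma)\gtrsim n\min\Big\{h_j+\Lambda_j(\gamma),\ \frac\gamma t\big[2E+h_j+\Lambda_j(t)\big]\Big\}.$$
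If $\gamma>t$, then $E_j(\gamma)>0$, and the first assertion of Lemma 2, at size $\gamma$, gives the same bound. Taking the supremum over $E$ and $t$ completes the induction.

Averaging gives $\Lambda_{j-1}(\gamma)\le\gamma S$. For small $\gamma$ this implies $S_j\le S$. If $E_{j+1}(t)>0$, then Eq. (20) gives $\Lambda_j(t)=h_{j+1}+\Lambda_{j+1}(t)$. Since $E_j\ge E_{j+1}$, it follows that $S_j\ge S_{j+1}$.

Put $e_j=S_j-S_{j+1}$. Whenever $E_j(t)>0$, unrolling Eq. (20) gives
$$2E_j(t)\le tS_j-h_j-\Lambda_j(t)=\max_{l\ge j}\sum_{i=j}^l(te_i-h_i).$$
The right side is Eq. (5) for modules of strength $2e_i$, with $\rho_i=1$ up to the best $l$ and $\rho_i=0$ beyond it. Successive decoding gives $\theta^j$ a rate of at least $\min_{i\le j}2E_i(t)=2E_j(t)$. ∎

One might expect Theorem 1 to hold for any number of features. The following example shows that it does not.

**Theorem 4.** *There is a code with three nested features such that no hierarchical profile of the same strength reaches its three rates $E_1(1)$, $E_2(0.81)$ and $E_3(1)$. This holds for every ordering and grouping of the components.*

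*Proof.* Let $a=0.9$, $k=a^2$ and $\rho=1/a-1$. Let $\epsilon>0$ be small, and put $\eta=\epsilon^{3/2}$. Give each value of $\theta_1$ its own block of $2n$ neurons. The block of the actual $\theta_1$ has mean $U(\theta^2)+U'(\theta^3)$, and the other blocks have mean zero. Draw the entries of all the vectors $U$ and $U'$ independently from centered Gaussians, of variances $\eta$ and $\epsilon$ respectively. The strength is $S=\epsilon+\eta$ with probability tending to one. By Markov's inequality, it suffices to bound the errors averaged over this choice.

Take $h_1$ small, and take $h_2,h_3$ just below
$$\bar h_2=\ln\Big(1+\frac{k\eta}{1+k\epsilon}\Big),\qquad\bar h_3=\ln(1+\epsilon).$$
The active block can be identified by its excess variance, with a positive exponent. Ordinary superposition decoding within the block [3,5] then gives $E_2(k)>0$ and $E_3(1)>0$.

To bound $E_1(1)$, choose the block whose response $y$ maximizes
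$$\psi(y)=e^{\lambda|y|^2/2}\Big[1+M_2^{-1}\sum_{\theta_2}e^{\kappa y\cdot U-\kappa^2\eta|y|^2/2}\Big]^\rho .$$
Here $\Sigma=1+\epsilon+\eta$, $\kappa=1/[\Sigma+\rho(1+\epsilon)]$, $\Gamma=\rho\eta\kappa$ and $\lambda=(\Sigma-1-\Gamma)/(2\Sigma)$.

For an inactive block, Jensen's inequality gives $\langle\psi\rangle\le2(1-\lambda)^{-n}$. For the active block, keep only the true term in the bracket. The entries of $y$ have variance $\Sigma$. Given $y$, the true $U$ has mean $\eta y/\Sigma$ and variance $\eta(1+\epsilon)/\Sigma$ per entry. Gaussian integration gives
$$\langle1/\psi\rangle\le M_2^\rho(1+\Gamma+\lambda\Sigma)^{-n}.$$
The error probability is at most $M_1$ times the product of these two averages. Hence
$$E_1(1)\ge\ln\frac{(1+\Sigma+\Gamma)^2}{4\Sigma}-\rho h_2-h_1.\tag{21}$$

Now consider a hierarchical profile in which $\theta_2$ has a positive rate at size $k$, and $\theta_3$ has a positive rate at size 1. Let $e_j$ be the strength assigned to $\theta_j$, where a merged module is divided in proportion to entropy. Positivity requires $e_2>h_2/k$ and $e_3>h_3$. Since $\partial\mathcal E/\partial x\le1/2$, the rate of $\theta_1$ at size 1 is at most
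$$\sum_j\mathcal E(e_j,h_j)\le\tfrac12(S-h_2/k-h_3)+\rho^2h_2.\tag{22}$$

At $(h_1,h_2,h_3)=(0,\bar h_2,\bar h_3)$, the right sides of Eqs. (21) and (22) both have the form
$$\epsilon^2/4+(1-a)^2\eta+\chi\,\epsilon\eta+O(\epsilon^3).$$
For Eq. (21), $\chi=-1+\frac32a+a^3-a^4=0.4229$. For Eq. (22), $\chi=\frac12a^2-a^2(1-a)^2=0.3969$. The difference is $0.026\,\epsilon^{5/2}+O(\epsilon^3)$, which is positive for small $\epsilon$. By continuity it stays positive for admissible $h_1,h_2,h_3$ close to these values. ∎

In this example the two finer features share a limited set of neurons, and their combined fluctuations signal the coarsest feature. The gain is small, and Theorem 3 limits any such gain to a factor of two in strength.

In conclusion, we have determined what a given mean Chernoff distance can achieve for two features of a uniform stimulus, in a Gaussian population of unrestricted size. One hierarchical code does at least as well as any given code at every readout size at once, both for the saturation of the MI and for the decoding error. For more nested features, hierarchical codes are exactly optimal under the separation condition of Theorem 2, and are always within a factor of two. The exact region for three or more features with arbitrary readouts remains open. Theorem 4 shows that it is larger than the hierarchical formula predicts.

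---

[1] K. Kang and H. Sompolinsky, Phys. Rev. Lett. **86**, 4958 (2001).

[2] F. Kanaya and T. S. Han, IEEE Trans. Inf. Theory **41**, 1988 (1995).

[3] T. M. Cover, IEEE Trans. Inf. Theory **18**, 2 (1972); P. P. Bergmans, *ibid.* **20**, 279 (1974).

[4] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, New York, 1968).

[5] R. G. Gallager, Probl. Peredachi Inf. **10**(3), 3 (1974); J. Körner and A. Sgarro, IEEE Trans. Inf. Theory **26**, 670 (1980); Y. Kaspi and N. Merhav, arXiv:0906.1339.

[6] L. Weng, S. S. Pradhan, and A. Anastasopoulos, IEEE Trans. Inf. Theory **54**, 2919 (2008).

[7] S. L. Fong and V. Y. F. Tan, arXiv:1509.01380; V. Y. F. Tan, arXiv:2611.01583.

[8] S. Borade, B. Nakiboğlu, and L. Zheng, arXiv:0803.2570; B. Nakiboğlu, S. K. Gorantla, L. Zheng, and T. P. Coleman, arXiv:1101.1934.

[9] T. E. Duncan, SIAM J. Appl. Math. **19**, 215 (1970); T. T. Kadota, M. Zakai, and J. Ziv, IEEE Trans. Inf. Theory **17**, 368 (1971); R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I* (Springer, Berlin, 2001), Chap. 7.

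[10] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, Inf. Control **10**, 65 and 522 (1967).

[11] B. Hajek, Z. Wahrsch. Verw. Gebiete **68**, 315 (1985).

[12] B. Derrida, J. Physique Lett. **46**, L401 (1985); D. Ruelle, Commun. Math. Phys. **108**, 225 (1987).

[13] D. Guo, S. Shamai, and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).
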